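# Inertial projection methods for bilevel quasi-monotone variational inequalities: counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang (Filomat, 2024) stated strong convergence theorems for two inertial projection methods for bilevel quasi-monotone variational inequalities. We show that both theorems are false as stated, for three independent reasons. We then give one short, self-contained proof of strong convergence for both methods. It uses the original assumptions and three further conditions: the bilevel solution exists and is a Minty solution of the lower problem, the cutting half-spaces are built at feasible points, and the step sizes stay away from their prescribed upper bound. Feasibility can be enforced by a small change to the methods that needs no additional projection. None of the three conditions can simply be omitted.

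*Keywords.* Bilevel variational inequality, quasi-monotone operator, Minty solution, inertial method, Armijo step size.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $M,F:H\to H$ are operators. The variational inequality problem (VIP) for $M$ on $C$ has the solution set

$$\Omega=\{z\in C:\ \langle Mz,x-z\rangle\ge0\ \ \forall x\in C\}.$$

The bilevel variational inequality problem (BVIP) asks for a point of

$$\Gamma=\{x^*\in\Omega:\ \langle Fx^*,z-x^*\rangle\ge0\ \ \forall z\in\Omega\}.$$

We also need the set of Minty solutions of the VIP,

$$\Omega_D=\{z\in C:\ \langle Mx,x-z\rangle\ge0\ \ \forall x\in C\}.$$

For continuous $M$ one has $\Omega_D\subset\Omega$. Equality holds if $M$ is also pseudo-monotone, but it can fail if $M$ is only quasi-monotone [7, 12, 15].

The methods considered here combine two classical schemes. The first is the variant of the extragradient method [5] due to Solodov and Svaiter [10]. It finds a point $t_n$ by a line search between $x_n$ and a projected step, and then sets

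$$x_{n+1}=P_{H_n}x_n,\qquad H_n=\{x\in C:\langle Mt_n,x-t_n\rangle\le0\}.$$

The second is Yamada's hybrid steepest descent method [14], which solves a variational inequality over the fixed points of a map $T$ by

$$x_{n+1}=Tx_n-\alpha_n\gamma F(Tx_n).$$

Tan and Cho [11] studied projection methods for the BVIP with pseudo-monotone $M$. Li and Wang [6] proposed two inertial methods for quasi-monotone $M$, using the adaptive step size of Liu and Yang [7]. Their Theorems 3.7 and 3.9 assert norm convergence to the solution of the BVIP.

**These two theorems are false, so they cannot be proved at their stated strength.** There are three separate obstructions.

1. The set $H_n$ may exclude a solution that is not a Minty solution. The proof of [6, Lemma 3.4] applies a result about pseudo-monotone operators to a quasi-monotone one. In Example 4.1 both methods converge to the wrong point.
2. The same proof uses $t_n\in C$, which can fail because the inertial point need not be feasible. In Example 4.2 the set $H_2$ is empty, although $M$ is strongly monotone.
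3. The condition $\lambda_n<1/\mu$ on the step sizes allows $\lambda_n\to1/\mu$, whereas the proofs discard a factor $\lambda_n^{-1}-\mu$. In Example 4.3 the limit is not even in $\Omega$.

Theorem 3.5 shows that nothing else goes wrong. Under the assumptions of [6], both methods converge strongly if the BVIP has a solution lying in $\Omega_D$, the cuts are made at points of $C$, and $\limsup\lambda_n<1/\mu$. The last condition is not needed when $\mu<1$.

The argument in [6] treats the two methods separately. It uses Yamada's contraction lemma, He's error bound [4], and the subsequence lemma of Saejung and Yotkaew [9], which packages Maingé's technique [8]. It also needs case distinctions for the line search and for weak limits. Our proof of Theorem 3.5 uses none of these. A single inequality gives both boundedness and convergence, for both methods at once.

Several ingredients come from earlier work.

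- The alternative in Lemma 3.3, and the idea of perturbing the test point, appear in [7, Lemma 3.3]; see also [12]. We only shorten the proof.
- Inertia is treated as a perturbation in [2].
- Díaz Millán [1, Example 4.6] shows that a cut at an infeasible point can exclude the solution. He restores feasibility by a convex combination with a Slater point.
- We keep the squared residual, divided by $\alpha_n$, in the remainder of the recursion. We recall this device from work on Halpern-type methods for split feasibility problems and claim no priority for it, although we cannot name its first source.

A related general theorem on hybrid steepest descent is [3, Theorem 2.17]. It requires small residuals to force small distance to a closed convex target set, which we do not assume.

Section 2 contains three elementary lemmas. Section 3 proves the corrected theorem, Section 4 gives the counterexamples, and Section 5 concludes.

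## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The metric projection onto a nonempty closed convex set $K$ is denoted by $P_K$.

**Definition 2.1.** An operator $A:H\to H$ is called

(i) *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;

(ii) *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(iii) *quasi-monotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.

The first lemma states the standard projection inequalities.

**Lemma 2.2.** *If $z=P_Kw$ and $x\in K$, then*

$$\langle w-z,x-z\rangle\le0\qquad\text{and}\qquad\|z-x\|^2+\|w-z\|^2\le\|w-x\|^2 .$$

**Lemma 2.3** (Minty). *If $M$ is continuous, then $\Omega_D\subset\Omega$.*

*Proof.* Let $z\in\Omega_D$ and $x\in C$. Testing with $z+s(x-z)$, $0<s\le1$, gives $\langle M(z+s(x-z)),x-z\rangle\ge0$. Let $s\to0$. □

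**Lemma 2.4** (cf. [13]). *Let $a_n\ge0$ and $\sum\sigma_n=\infty$. Suppose that $0<\sigma_n\le1$ and $a_{n+1}\le(1-\sigma_n)a_n+\sigma_nb_n$ for all large $n$. Then $\limsup a_n\le\limsup b_n$.*

*Proof.* If $b>\limsup b_n$, then $(a_{n+1}-b)^+\le(1-\sigma_n)(a_n-b)^+$ for large $n$. Since $\sum\sigma_n=\infty$, it follows that $(a_n-b)^+\to0$. □

## 3. Main results

The following assumptions are those of [6], except that $\phi_n$ and $\beta_n$ may vanish.

**(A1)** $C$ is nonempty, closed and convex.

**(A2)** $\Omega\ne\emptyset$.

**(A3)** $M$ is quasi-monotone and $L$-Lipschitz on $H$. Moreover, $\|Mz\|\le\liminf\|My_k\|$ whenever $y_k\in C$ and $y_k\rightharpoonup z$.

**(A4)** $F$ is $\eta$-strongly monotone and $L_F$-Lipschitz on $H$.

**(A5)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The sequences $\epsilon_n>0$ and $\phi_n,\beta_n\in[0,1)$ are $o(\alpha_n)$.

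**(A6)** $\Gamma\ne\emptyset$.

If $x^*,y^*\in\Gamma$, adding their defining inequalities gives $\langle Fx^*-Fy^*,x^*-y^*\rangle\le0$. So under (A4) and (A6), $\Gamma$ consists of one point, denoted by $x^*$.

---

**Algorithm 3.1.** Inertial projection method for the BVIP.

**Initialization.** Fix $\theta,\delta,\mu,\gamma,\lambda_1>0$, $\ell\in(0,1)$, a summable sequence $p_n\ge0$, and $x_0,x_1\in H$. For $n\ge1$ perform the following steps.

**Step 1.** Set

$$w_n=(1-\phi_n)[x_n+\theta_n(x_n-x_{n-1})],\qquad v_n=x_n+\delta_n(x_n-x_{n-1}),$$

where $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ and $\delta_n=\min\{\delta,\epsilon_n/\|x_n-x_{n-1}\|\}$. Here and in Step 2, a quotient with zero denominator means $+\infty$.

**Step 2.** Set $y_n=P_C(w_n-\lambda_nMw_n)$, $r_n=w_n-y_n$ and

$$\lambda_{n+1}=\min\Big\{\frac{\mu\|r_n\|}{\|Mw_n-My_n\|},\ \lambda_n+p_n\Big\}.$$

**Step 3.** Set $t_n=w_n-\tau_nr_n$, where $\tau_n$ is the first of $1,\ell,\ell^2,\dots$ for which

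$$\langle Mw_n-Mt_n,r_n\rangle\le\mu\|r_n\|^2.\tag{1}$$

**Step 4.** Choose $c_n\in H$ with $\|c_n-t_n\|\le\|w_n-z_{n-1}\|$, where $z_0:=y_1$. Set

$$z_n=P_{H_n}w_n,\qquad H_n=\{x\in C:\langle Mc_n,x-c_n\rangle\le0\}.$$

**Step 5.** Set $x_{n+1}=\beta_nv_n+(1-\beta_n)z_n-\alpha_n\gamma Fz_n$.

---

**Remark 3.1.** The methods of [6] take $c_n=t_n$. Their Algorithm 3.1 is the case $\beta_n=0$, and their Algorithm 3.2 is the case $\phi_n=0$. The latter is printed with the inequality in (1) reversed. We treat this as a misprint, since its convergence proof invokes the lemmas for (1). The restriction $\gamma<2\eta/L_F^2$ in [6] is not needed here.

A feasible choice of $c_n$ is always available without a further projection:

$$c_n=\begin{cases}t_n,&t_n\in C,\\(1-\tau_n)z_{n-1}+\tau_ny_n,&t_n\notin C.\end{cases}\tag{2}$$

Indeed, $z_{n-1},y_n\in C$, and in the second case $c_n-t_n=(1-\tau_n)(z_{n-1}-w_n)$.

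**Remark 3.2.** The test (1) holds as soon as the trial step is at most $\mu/L$, so the line search terminates. This observation and induction in Step 2 give

$$\tau_n\ge\min\{1,\ell\mu/L\},\qquad\min\{\lambda_1,\mu/L\}\le\lambda_n\le\lambda_1+\sum_kp_k.\tag{3}$$

In place of the condition $\lambda_n<1/\mu$ of [6], we assume

**(B)** $\limsup\lambda_n<1/\mu$.

By (3), this holds if $\lambda_1+\sum p_n<1/\mu$.

Two lemmas identify the weak cluster points.

**Lemma 3.3.** *Assume (A1) and (A3). Let $y_k\in C$, $y_k\rightharpoonup z$, and*

$$\liminf_k\langle My_k,x-y_k\rangle\ge0\qquad\forall x\in C.$$

*Then $z\in C$, and $Mz=0$ or $z\in\Omega_D$. In particular, $z\in\Omega$.*

*Proof.* Since $C$ is weakly closed, $z\in C$. Suppose $Mz\ne0$. Fix $x\in C$ and $\rho\in(0,1]$, and put $\xi_k=x+\rho My_k$. By (A3),

$$\liminf_k\langle My_k,\xi_k-y_k\rangle\ge\rho\|Mz\|^2>0.$$

Quasi-monotonicity gives $\langle M\xi_k,\xi_k-y_k\rangle\ge0$ for large $k$. For these $k$,

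$$\langle Mx,x-y_k\rangle\ge\langle Mx-M\xi_k,\xi_k-y_k\rangle-\rho\langle Mx,My_k\rangle\ge-K\rho .$$

The constant $K$ is independent of $k$ and $\rho$, because $\{y_k\}$ is bounded and $M$ is Lipschitz. Letting $k\to\infty$ and then $\rho\to0$ gives $\langle Mx,x-z\rangle\ge0$. Thus $z\in\Omega_D$, and Lemma 2.3 completes the proof. □

**Lemma 3.4.** *Assume (A1), (A3) and (B). Suppose that, along a subsequence of a run of Algorithm 3.1,*

$$z_n\rightharpoonup z,\qquad w_n-z_n\to0,\qquad c_n-t_n\to0.$$

*Then $z\in\Omega$.*

*Proof.* All limits are taken along the subsequence. On it, $w_n,y_n,t_n,c_n$ and their images under $M$ are bounded. Since $z_n\in H_n$,

$$\tau_n\langle Mt_n,r_n\rangle=\langle Mt_n,w_n-t_n\rangle=\langle Mc_n,z_n-c_n\rangle+o(1)\le o(1).$$

By (3), it follows that $\lambda_n\langle Mt_n,r_n\rangle\le o(1)$. Lemma 2.2, applied to $y_n$, gives

$$\langle r_n,x-y_n\rangle\le\lambda_n\langle Mw_n,x-y_n\rangle\qquad\forall x\in C.\tag{4}$$

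Take $x=z_n$, so that $x-y_n=r_n+o(1)$. Using (1), we obtain

$$\|r_n\|^2\le\lambda_n\langle Mw_n,r_n\rangle+o(1)\le\lambda_n\mu\|r_n\|^2+o(1).\tag{5}$$

By (B), $r_n\to0$, and so $y_n\rightharpoonup z$. For fixed $x\in C$, (3) and (4) now give

$$\langle My_n,x-y_n\rangle\ge-(\lambda_n^{-1}+L)\|r_n\|\,\|x-y_n\|\to0 .$$

Lemma 3.3 applies. □

**Theorem 3.5.** *Assume (A1)–(A6) and (B), and let $\Gamma=\{x^*\}$.*

*(i) If every $H_n$ in Algorithm 3.1 is nonempty and $x^*\in H_n$ for all large $n$, then $x_n\to x^*$.*

*(ii) If $x^*\in\Omega_D$ and every $c_n$ is chosen in $C$, for instance by (2), then the algorithm is well defined and $x_n\to x^*$.*

*Proof.* In (ii), the definition of $\Omega_D$ gives $\langle Mc_n,x^*-c_n\rangle\le0$, so $x^*\in H_n$ for every $n$. It therefore suffices to prove (i). Put

$$s_n=\gamma\alpha_n,\qquad a_n=\|x_n-x^*\|^2,\qquad u_n=\|z_n-x^*\|,\qquad d_n=\|w_n-z_n\|,$$

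and

$$q_n=\frac{d_n^2}{2s_n}+\eta u_n^2+2\langle Fx^*,z_n-x^*\rangle .$$

We consider only $n$ so large that $x^*\in H_n$ and $\eta s_n\le1/2$.

**Claim 1.** $\ \limsup a_n\le-\dfrac2\eta\liminf q_n$.

Let $R_n=1+\|x_n-x^*\|$. Step 1 and (A5) give

$$\|v_n-x_n\|\le\epsilon_n,\qquad\|w_n-x_n\|\le\epsilon_n+\phi_n\|x_n\|=o(s_n)R_n.\tag{6}$$

Since $x^*\in H_n$, Lemma 2.2 yields

$$u_n^2+d_n^2\le\|w_n-x^*\|^2=a_n+o(s_n)R_n^2.\tag{7}$$

Hence $v_n$, $z_n$ and $Fz_n$ have norm $O(R_n)$. As $\beta_n=o(s_n)$, Step 5 gives

$$\|x_{n+1}-(z_n-s_nFz_n)\|=\beta_n\|v_n-z_n\|=o(s_n)R_n.\tag{8}$$

Expand the square, use the strong monotonicity of $F$, and then use (7):

$$\begin{aligned}
a_{n+1}&=u_n^2-2s_n\langle Fz_n,z_n-x^*\rangle+o(s_n)R_n^2\\
&\le(1-\eta s_n)u_n^2-s_n\big(\eta u_n^2+2\langle Fx^*,z_n-x^*\rangle\big)+o(s_n)R_n^2\\
&\le(1-\eta s_n)a_n-s_nq_n+o(s_n)R_n^2 .
\end{aligned}$$

Since $R_n^2\le2+2a_n$, for large $n$ we have

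$$a_{n+1}\le\Big(1-\frac{\eta s_n}2\Big)a_n+s_n\big(o(1)-q_n\big).$$

The claim follows from Lemma 2.4.

**Claim 2.** The sequences $\{x_n\}$ and $\{z_n\}$ are bounded, and $c_n-t_n\to0$.

Completing the square in the definition of $q_n$ gives

$$q_n\ge\frac{d_n^2}{2s_n}-\frac{\|Fx^*\|^2}{\eta}.\tag{9}$$

By Claim 1, $\{x_n\}$ is bounded, and by (7) so is $\{z_n\}$. Then (6) and (8) give

$$\|c_n-t_n\|\le\|w_n-x_n\|+\|x_n-z_{n-1}\|\to0.$$

**Claim 3.** $\ \liminf q_n\ge0$.

Otherwise there are $\kappa>0$ and a subsequence along which $q_n\le-\kappa$ and $z_n\rightharpoonup z$ for some $z$. Along it, (9) gives $d_n^2=O(s_n)\to0$. Lemma 3.4 shows that $z\in\Omega$. Since $x^*\in\Gamma$,

$$-\kappa\ge q_n\ge2\langle Fx^*,z_n-x^*\rangle\to2\langle Fx^*,z-x^*\rangle\ge0,$$

a contradiction.

Claims 1 and 3 give $a_n\to0$. □

**Corollary 3.6.** *Assume (A1)–(A5) and (B). Suppose that $\Omega=\Omega_D$, which holds if $M$ is pseudo-monotone or has no zero in $C$. Then the BVIP has exactly one solution, and Algorithm 3.1 with the rule (2) converges to it in norm. If in addition $C=H$ or $\mu\ge L$, this applies to the two unmodified methods of [6].*

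*Proof.* For pseudo-monotone $M$, the inclusion $\Omega\subset\Omega_D$ is immediate. If $M$ has no zero in $C$, it follows from Lemma 3.3 applied to constant sequences. Lemma 2.3 gives the reverse inclusion.

The set $\Omega=\Omega_D$ is nonempty, closed and convex. For $s=\eta/L_F^2$, the map $P_\Omega(I-sF)$ has Lipschitz constant at most $(1-\eta^2/L_F^2)^{1/2}<1$. Its fixed point lies in $\Gamma$ by Lemma 2.2, so Theorem 3.5(ii) applies.

Finally, if $\mu\ge L$, then $\tau_n=1$ and $t_n=y_n\in C$. In this case, and when $C=H$, the rule (2) gives $c_n=t_n$. □

**Remark 3.7.** If $\mu<1$, condition (B) can be omitted from Theorem 3.5 and Corollary 3.6. It was used only to deduce $r_n\to0$ from (5).

To see this, note that $\lambda_n+\sum_{k\ge n}p_k$ is nonincreasing, so $\lambda_n$ has a limit $\lambda$. If (B) fails, then $\lambda\ge1/\mu>1$. Step 2 gives $\|Mw_n-My_n\|\le(\mu/\lambda_{n+1})\|r_n\|$. Hence, for large $n$, we have $t_n=y_n$, and (1) holds with $\mu/\lambda_{n+1}$ in place of $\mu$. The coefficient $\lambda_n\mu$ in (5) is then replaced by $\mu\lambda_n/\lambda_{n+1}$, which tends to $\mu<1$.

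## 4. Counterexamples

In this section $c_n=t_n$, as in [6]. We take

$$\alpha_n=\frac1{n+10},\qquad\epsilon_n=\alpha_n^2,\qquad\theta=\delta=\gamma=1,\qquad\ell=\tfrac12 .$$

The pair $(\phi_n,\beta_n)$ is either $(\alpha_n^2,0)$ or $(0,\alpha_n^2)$, so each computation covers both methods of [6].

Every example satisfies (A1)–(A6), $\lambda_n<1/\mu$ and $\gamma<2\eta/L_F^2$. Each violates exactly one of the three conditions $x^*\in\Omega_D$, $c_n\in C$ and (B).

**Example 4.1 (the solution is not a Minty solution).** Let

$$H=\mathbb R,\quad C=[-1,1],\quad Mx=|x|,\quad Fx=x,\quad\mu=\lambda_1=\tfrac12,\quad p_n=0 .$$

This is a variant of the operator $x^2$ on $[-1,1]$ considered in [7]. The operator $M$ is Lipschitz, and it is quasi-monotone because $M\ge0$. Directly from the definitions,

$$\Omega=\{-1,0\},\qquad\Omega_D=\{-1\},\qquad\Gamma=\{0\}.$$

Start at $x_0=x_1=-9/10$. We show by induction that

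$$\lambda_n=\tfrac12,\qquad\alpha_{n-1}\le x_n+1\le2\alpha_{n-1}.\tag{10}$$

This holds for $n=1$, since $\alpha_0=1/10$. Assume it for $n$.

The inertial terms have size at most $\alpha_n^2<\alpha_{n-1}$, and $\alpha_n^2<1/100$. The factor $1-\phi_n$ then moves the point to the right by at most $1/100$. Hence $v_n,w_n\in(-1,-3/4]$, and $y_n=P_C(3w_n/2)=-1$.

We have $Mw_n-My_n=-r_n$. So $\lambda_{n+1}=1/2$, and (1) holds with $\tau_n=1$. Therefore $t_n=-1$, $H_n=\{-1\}$ and $z_n=-1$. Step 5 gives

$$x_{n+1}+1=\alpha_n+\beta_n(v_n+1)\in[\alpha_n,2\alpha_n],$$

which proves (10). Thus $x_n\to-1\notin\Gamma$, contradicting [6, Theorems 3.7 and 3.9].

The example is not an artifact of how the statements are read:

- Defining $H_n$ as a half-space of $H$, without intersecting with $C$, gives the same iterates, because $w_n>-1$.
- Posing the BVIP over $\Omega_D$ does not help. The run started at $x_0=x_1=0$ stays at $0\notin\Omega_D$.

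Also, replacing $F$ by $Fx=x+1/2$ gives $\Gamma=\emptyset$. So (A1)–(A5) do not even imply that a solution exists.

**Example 4.2 (an infeasible cut).** Let

$$H=\mathbb R,\quad C=[0,\infty),\quad Mx=Fx=x+1,\quad\mu=\lambda_1=\tfrac12,\quad p_n=0 .$$

Then $\Omega=\Omega_D=\Gamma=\{0\}$. Start at $x_0=x_1=0$. The first iteration gives $w_1=v_1=y_1=t_1=z_1=0$, $\lambda_2=1/2$ and $x_2=-1/11$.

It follows that $w_2\in(-1,0)$ and $y_2=P_C((w_2-1)/2)=0$. The test (1) reads $\tau_2w_2^2\le w_2^2/2$, so $\tau_2=1/2$ and $t_2=w_2/2<0$. Since $Mt_2>0$,

$$H_2=\{x\ge0:\ x\le t_2\}=\emptyset .$$

Neither method can complete its second iteration.

**Example 4.3 (step sizes tending to $1/\mu$).** Let $H=C=\mathbb C$, regarded as $\mathbb R^2$, and let

$$Mx=(2+i)x,\quad Fx=x-1,\quad\mu=2,\quad\lambda_1=\tfrac14,\quad p_n=2^{-n-2}.$$

The operator $M$ is strongly monotone, and $\Omega=\Omega_D=\Gamma=\{0\}$. The quotient in Step 2 is $2/\sqrt5>1/2$ or $+\infty$. Hence $\lambda_n=\frac12-2^{-n-1}<1/\mu$ for all $n$.

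Since $\langle Mr_n,r_n\rangle=2|r_n|^2$, we have $t_n=y_n$. From $r_n=\lambda_nMw_n$ and $y_n=(1-2\lambda_n-i\lambda_n)w_n$, we get

$$\langle My_n,r_n\rangle=(\lambda_n^{-1}-2)|r_n|^2,\qquad|My_n|\ge\sqrt5\,\lambda_n|w_n|=|r_n| .$$

If $w_n\ne0$, the formula for the distance to a half-space gives

$$|z_n-w_n|=\frac{\langle My_n,r_n\rangle}{|My_n|}\le(\lambda_n^{-1}-2)|r_n|=\sqrt5\,2^{-n}|w_n|.$$

If $w_n=0$, then $z_n=0$ and the same bound holds. Steps 1 and 5 now yield

$$|x_{n+1}-1|\le(1-\alpha_n)|x_n-1|+o(\alpha_n)(1+|x_n-1|).$$

By Lemma 2.4 with $\sigma_n=\alpha_n/2$, we have $x_n\to1\notin\Omega$ for all starting points.

## 5. Conclusions

Theorems 3.7 and 3.9 of [6] do not hold under their stated assumptions. They become true when the bilevel solution exists and is a Minty solution, the cuts are made at feasible points, and either $\limsup\lambda_n<1/\mu$ or $\mu<1$. Only the first condition restricts the problem. The second is enforced by (2), and the third by the choice of parameters.

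The examples show that none of the three can be deleted, although we do not claim that they are necessary for every individual run. Under these conditions, one recursion and one weak compactness argument prove strong convergence of both methods.
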